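\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\re}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\np}{\mathbf{NP}}
\newcommand{\ptime}{\mathbf{P}}
\newcommand{\er}{\exists\re}
\newcommand{\imc}{\mathcal{M}}
\newcommand{\val}{\mathit{val}}
\newcommand{\IMC}{\mathit{IMC}}
\newcommand{\Fol}{\mathit{Fol}}
\newcommand{\lF}{\mathsf{F}}
\newcommand{\lG}{\mathsf{G}}
\newcommand{\lX}{\mathsf{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Dichotomy for $\omega$-Regular Properties of\\
Interval Markov Chains, and a Trichotomy\\ for Stutter-Invariant Ones}
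\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify $\omega$-regular properties by how hard they are to check on
interval Markov chains (IMCs) under the once-and-for-all semantics. The
property $L$ is fixed. The input is an IMC, with closed intervals and an
initial distribution, together with a threshold $\tau$. The question is
whether some refining Markov chain satisfies $L$ with probability strictly
greater than $\tau$.

For every $\omega$-regular $L$ we prove a dichotomy. Either the optimal
probability always equals its at-every-step counterpart and the problem is
in $\ptime$, or the problem is $\np$-hard. For stutter-invariant
properties, which include all of LTL without the next operator, we prove a
trichotomy: the problem is in $\ptime$, is $\np$-complete, or is complete
for the existential theory of the reals. One can decide which case holds.
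The third case includes properties as simple as $\lF a\wedge\lF b$ and
$\lG(a\rightarrow\lF b)$, and its hardness holds even when the underlying
graph is known.
\end{abstract}

\section{Introduction}

The transition probabilities of a Markov chain are often known only up to
some error. \emph{Interval Markov chains (IMCs)}~\cite{JL91} record this by
placing an interval on each edge. They can be read in two
ways~\cite{SVA06,CSH08}. In the \emph{once-and-for-all} semantics there is
a single true chain, about which we know only that it respects the
intervals. In the \emph{at-every-step} semantics the probabilities may be
chosen anew at each visit to a vertex. The first reading is the one that
describes measurement error. The second gives a Markov decision process and
hence efficient algorithms. The two agree on reachability, but they can
disagree on other $\omega$-regular properties~\cite{WMK19}.

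The reason is visible in the product of the IMC with an automaton. The
product has several copies of each uncertain edge, and once-and-for-all
these must all have the same probability. It is therefore an
\emph{augmented} interval Markov chain (AIMC) in the sense of
Chonev~\cite{Chonev}, who showed that such equality constraints make
reachability hard for $\np$ and for the square-root sum problem. Junges,
Katoen, P\'erez and Winkler~\cite{JKPW21} later proved completeness for
$\er$, the class of the existential theory of the reals. These reductions
are free to tie any edges together, as are those for robust decision
processes with coupled uncertainty~\cite{SP26}. In a product, however, the
constraints are dictated by the specification. Benedikt, Lenhardt and
Worrell~\cite{BLW13} studied the resulting problem. They obtained upper
bounds through the existential theory of the reals, and lower bounds which
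include hardness for $\np$ and $\mathbf{PosSLP}$. Recent work on
$\omega$-regular objectives for interval models treats step-wise
uncertainty~\cite{BPSST26}. None of this tells us, for the property we
actually wish to check, whether the constraints it creates are harmless or
how much they cost.

In this paper we answer that question. We fix an $\omega$-regular property
and ask whether an IMC, with closed intervals and an initial distribution,
has a refinement which satisfies it with probability strictly above a
threshold. Our results are collected in Theorems~\ref{thm: dichotomy}
and~\ref{thm: trichotomy}. First, we identify two kinds of \emph{conflict}
in a property. If there is none, then the two semantics always have the
same optimum and the problem is in $\ptime$ (Theorem~\ref{thm: free}). If
there is one, then the problem is $\np$-hard
(Theorems~\ref{thm: transient} and~\ref{thm: limit}). Thus, unless
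$\ptime=\np$, no property is tractable except those for which the
at-every-step analysis is already exact. Second, we identify a
\emph{uniformity} condition which puts the problem in $\np$
(Theorem~\ref{thm: uniform}). Third, we show that for stutter-invariant
properties every failure of uniformity makes the problem $\er$-complete,
even when the graph is known (Theorem~\ref{thm: er}). This determines the
complexity of every LTL formula without the next operator. For some
$\np$-hard properties which are not stutter-invariant we do not determine
the exact class (Remark~\ref{rem: limits}).

Several ideas come from earlier work. That randomisation can replace memory
for Muller conditions in Markov decision processes is due to~\cite{CdAH04}.
Ordering residuals and comparing two copies of a state are familiar from
the theory of positional strategies~\cite{Gimbert07,CO24}. Filling
intervals greedily is from~\cite{GLD00}, and the dependence of values on a
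single row is studied in~\cite{Dadashi19}. The form of our classification
resembles that of~\cite{BBG13} for simple paths. Our $\er$-hardness proof
starts from a problem of Schaefer and \v{S}tefankovi\v{c}~\cite{SS24}. The
direct encoding of polynomials in~\cite[Remark~7]{Chonev} is not available
to us, since we cannot tie edges. Instead we plant the polynomial in the
Taylor expansion of an optimum, in the spirit of perturbation
gadgets~\cite{KKR06}.

\section{Preliminaries}

\subsection{Markov chains}

Fix a finite alphabet $\Sigma$ and an $\omega$-regular language
$L\subseteq\Sigma^\omega$. An \emph{IMC} is a tuple
$\imc=(V,\Delta,\iota,\ell)$. Here $V$ is a finite set of vertices,
$\Delta(v,w)\subseteq[0,1]$ is a closed interval with rational endpoints,
$\iota$ is a rational initial distribution and $\ell:V\rightarrow\Sigma$ is
a labelling. We write $\Delta(v)$ for the polytope of distributions on $V$
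which respect the intervals $\Delta(v,\cdot)$, and assume it non-empty. A
\emph{refinement} $M$ picks a \emph{row} in $\Delta(v)$ for each $v$. We
write $\prob^M(L)$ for the probability that the sequence of labels along a
run lies in $L$. The structure of $\imc$ is \emph{$\epsilon$-known} if
every interval is $[0,0]$ or has a positive lower endpoint.

Let $\val(\imc)$ be the supremum of $\prob^M(L)$ over refinements. A
\emph{scheduler} picks a row at each step as a function of the history. Let
$\val^*(\imc)\geq\val(\imc)$ be the supremum over schedulers. The problem
$\IMC(L)$ is to decide, given $\imc$ and $\tau\in\rat$, whether
$\val(\imc)>\tau$. Its complement asks whether all refinements obey the
bound $\tau$. Questions about the least probability are obtained by
complementing $L$.

The following facts are standard.
\begin{proposition}\label{prop: standard}
Let $L$ be fixed.
\begin{enumerate}
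\item $\prob^M(L)$ is computable with polynomially many arithmetic
operations and comparisons, and in polynomial time if $M$ is rational.
\item $\val^*(\imc)$ is attained by a finite-memory scheduler and is
computable in polynomial time.
\end{enumerate}
\end{proposition}
Both follow by taking the product with a deterministic parity automaton,
finding the accepting bottom strongly connected components (BSCCs) or end
components, and solving a reachability problem~\cite{BK08}. For IMCs, end
components and optimal reachability probabilities are computable in
polynomial time by~\cite{HM18} and~\cite{CHK13}, respectively.

\subsection{Residuals and loops}

For $K\subseteq\Sigma^\omega$ and $u\in\Sigma^*$, let
$u^{-1}K=\{\xi: u\xi\in K\}$. The \emph{residuals at} a non-empty word
$\nu$ are the languages $(u\nu)^{-1}L$ with $u\in\Sigma^*$. There are
finitely many, and all are $\omega$-regular. The residuals $\emptyset$ and
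$\Sigma^\omega$ are \emph{trivial}. A word $w$ \emph{fixes} $K$ if
$w^{-1}K=K$, and \emph{settles} $K$ if $w^{-1}K$ is trivial. The
\emph{current residual} of a run is $u^{-1}L$, where $u$ is the word spelt
so far, including the label of the current vertex.

There is a morphism $h$ from $\Sigma^+$ to a finite semigroup such that, if
$h(u_i)=h(v_i)$ for all $i$, then $u_0u_1\dots\in L$ if and only if
$v_0v_1\dots\in L$. The same then holds for each residual. In a finite
semigroup $T$, write $s\leq s'$ if $s\in T^1s'T^1$, where $T^1$ is $T$ with
an identity adjoined. Write $s\equiv s'$ if $s\leq s'\leq s$. We use three
classical facts; see~\cite{PP04} for these and for $h$.
\begin{itemize}
\item[(S1)] If $e\equiv e'$ are idempotents, then $e=ss'$ and $e'=s's$ for
some $s,s'\in T$.
\item[(S2)] If $ss'\equiv s$, then $s\in ss'T^1$.
\item[(S3)] If $e$ is idempotent, then $\{s\in eTe: s\equiv e\}$ is a group
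with identity $e$.
\end{itemize}

Let $K$ be a residual at a letter $c$. A \emph{loop} of $(c,K)$ is a word
which ends in $c$ and fixes $K$. Let $\Gamma$ be a set of loops and work in
$T=h(\Gamma^+)$. An idempotent $e=h(z)$, with $z\in\Gamma^+$, is
\emph{accepting} if $z^\omega\in K$. Equivalent idempotents are both
accepting or both not, by (S1) and the identity
$(xy)^\omega=x(yx)^\omega$.

A \emph{loop graph} is a strongly connected multigraph with finitely many
vertices and a non-empty countable set of edges, labelled by words in
$\Gamma^+$. The \emph{image} of a walk is the value of $h$ on its label.
The \emph{flower} on a set $W$ of loops has one vertex and one edge for
each word of $W$.

\begin{lemma}\label{lem: bottom}
At each vertex of a loop graph $G$ there is a closed walk whose image is an
idempotent $e_G$ lying below the image of every walk. A random walk on $G$,
from any vertex and with any positive edge probabilities, spells a word of
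$K$ with probability $1$ if $e_G$ is accepting, and with probability $0$
otherwise.
\end{lemma}
\begin{proof}
Almost surely the random walk traverses every finite walk infinitely often.
Take such an outcome and cut it at the visits to the chosen vertex. By
Ramsey's theorem the pieces can be grouped as $w_0w_1w_2\dots$, where
$w_1,w_2,\dots$ are closed walks with the same idempotent image $e$. Every
finite walk occurs within some $w_1\dots w_k$, so $e$ lies below its image.
This property determines $e$ up to equivalence. Finally, $w_0$ fixes $K$,
so the outcome lies in $K$ exactly when $e$ is accepting.
\end{proof}
We call $G$ \emph{accepting} or \emph{rejecting} accordingly. Which one it
is depends only on the set of images of its walks.

\subsection{Existential theory of the reals}

The class $\er$ consists of the problems which reduce in polynomial time to
deciding existential sentences over the real field. It contains $\np$.
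Equivalently, its problems are those with certificates of real numbers that
a real RAM can verify in polynomial time~\cite{EHM20}. So $\IMC(L)$ is
always in $\er$: a refinement is a certificate, by
Proposition~\ref{prop: standard}. For hardness we use the following.

\begin{theorem}[{\cite[Proposition~2.6]{SS24}}]\label{thm: ss}
Given a polynomial $g$ with integer coefficients and degree at most $9$, it
is $\er$-complete to decide whether $g$ is positive at some real point.
\end{theorem}

\section{The classification}

In this section we define the conditions on $L$ and state the main results.
For languages $K$ and $K'$, write $K\prec K'$ if every letter $d$ satisfies
$d^{-1}K=\emptyset$ or $d^{-1}K'=\Sigma^\omega$. This implies
$K\subseteq K'$.

\begin{definition}
A \emph{transient conflict} is a pair of distinct residuals $K_1,K_2$ at
the same letter with $K_1\not\prec K_2$ and $K_2\not\prec K_1$.

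A \emph{limit conflict} is an accepting loop graph $H$, for some $(c,K)$,
which has exactly two vertices $1,2$ and satisfies the following. If $W_i$
is the set of labels on the edges leaving $i$, then the flowers on $W_1$,
on $W_2$ and on $W_1\cup W_2$ are all rejecting.

The language $L$ is \emph{conflict-free} if it has neither.
\end{definition}

In both cases a vertex ought to behave in two different ways, depending on
how it was reached. In a limit conflict we may assume that $H$ is finite,
by keeping one edge for each source, target and image.

\begin{definition}
The language $L$ is \emph{uniform at} a non-empty word $\nu$ if each word
ending in $\nu$ either fixes all non-trivial residuals at $\nu$ or settles
all of them. It is \emph{uniform} if it is uniform at every letter. The
word $\nu$ is \emph{idle} if it fixes every residual at $\nu$.
\end{definition}

All these conditions are decidable from an automaton for $L$. Each is a
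finite check on the action of words on residuals, or on subsets of the
finite semigroup.

\begin{theorem}\label{thm: dichotomy}
Let $L$ be $\omega$-regular. If $L$ is conflict-free, then
$\val(\imc)=\val^*(\imc)$ for every $\imc$, and $\IMC(L)$ is in $\ptime$.
Otherwise $\val(\imc)<\val^*(\imc)$ for some $\imc$, and $\IMC(L)$ is
$\np$-hard.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm: free}, \ref{thm: transient}
and~\ref{thm: limit} below.
\end{proof}

Of stutter invariance we need only that $ucc\xi\in L$ if and only if
$uc\xi\in L$. A letter $c$ is \emph{neutral} if $uc\xi\in L$ if and only if
$u\xi\in L$, for all $u$ and $\xi$.

\begin{theorem}\label{thm: trichotomy}
Let $L$ be $\omega$-regular, and suppose it is stutter-invariant or has a
neutral letter. Exactly one of the following holds.
\begin{enumerate}
\item $L$ is conflict-free, and $\IMC(L)$ is in $\ptime$.
\item $L$ is uniform and has a conflict, and $\IMC(L)$ is $\np$-complete.
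\item $L$ is not uniform, and $\IMC(L)$ is $\er$-complete, even on IMCs
with $\epsilon$-known structure.
\end{enumerate}
\end{theorem}
\begin{proof}
If $L$ is uniform, apply Theorems~\ref{thm: dichotomy}
and~\ref{thm: uniform}. Suppose it is not. We claim that uniformity fails
at an idle letter. If $L$ is stutter-invariant, then every letter is idle.
If $c$ is neutral, then $c$ is idle, every residual is a residual at $c$,
and $wc$ acts on residuals as $w$ does. So a failure at any letter is also
a failure at $c$. Theorem~\ref{thm: er} now gives $\er$-completeness.

Finally, a failure of uniformity at an idle letter $c$ requires two
non-trivial residuals at $c$. Both are fixed by $c$, so they form a
transient conflict. Hence the cases are exclusive.
\end{proof}

\begin{remark}
Here are examples over sets of atomic propositions.

The first case contains $a\,\mathsf{U}\,b$. It also contains every
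condition on the set of letters seen infinitely often, since such a
condition has one residual and the flower on $W_1\cup W_2$ sees the same
letters as $H$.

The second case contains $a\leftrightarrow\lF b$. Its non-trivial residuals
at a letter are $\lF b$ and $\lG\neg b$, which are fixed or settled
together. It also contains
\[
\lG\lF b\wedge\lF\lG\bigl(a\rightarrow(\neg b\,\mathsf{W}\,d)\bigr),
\]
where $\mathsf{W}$ is weak until. This has a limit conflict with one edge
in each direction, labelled $\{d\}\emptyset$ and $\{b\}\{a\}\emptyset$.

The third case contains $\lF(a\wedge\lF b)$, $\lF a\wedge\lF b$ and
$\lG(a\rightarrow\lF b)$. For each, $L$ is itself a residual at the letter
$\emptyset$, and the word $\{a\}\emptyset$ neither fixes nor settles it.
\end{remark}

\section{Conflict-free case}

We begin with the tractable case. The proof removes the memory of an
optimal scheduler in two stages, one for each kind of conflict.

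\begin{theorem}\label{thm: free}
If $L$ is conflict-free, then every IMC $\imc$ has a refinement $M$ with
$\prob^M(L)=\val^*(\imc)$. Hence $\IMC(L)$ is in $\ptime$.
\end{theorem}
\begin{proof}
A \emph{cover} is a finite Markov chain in which each state $y$ carries a
vertex $\pi(y)$ and a residual $K(y)$, subject to three conditions. The
initial distribution projects to $\iota$. The row of $y$ projects into
$\Delta(\pi(y))$. Whenever a run is at $y$, its current residual is $K(y)$.
The label of $y$ is that of $\pi(y)$. By Proposition~\ref{prop: standard},
some cover satisfies $L$ with probability at least $\val^*(\imc)$. Choose
one with the fewest states.

\emph{First stage.} We show that no two states carry the same vertex and
the same residual. Suppose $y_1$ and $y_2$ do, with residual $K$, and let
$Z=\{y_1,y_2\}$. A run from $Z$ \emph{succeeds} if the word it spells after
its first state lies in $K$. Merge $y_1$ and $y_2$ into one state, and give
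it the row of $y_1$, the row of $y_2$, or their average. Each choice yields
a cover, by convexity. Let $g_1,g_2,g_3$ be the respective probabilities of
success from the merged state, and let $g$ be the largest. It suffices to
show that $y_1$ and $y_2$ succeed with probability at most $g$ in the
original cover. For then the best merger is a smaller cover which is no
worse.

Suppose that some BSCC meets $Z$ and succeeds with positive probability.
The first-return paths to $Z$ within it form a loop graph, which is
accepting by Lemma~\ref{lem: bottom}. If the BSCC contains only $y_i$ from
$Z$, then $g_i=1$. If it contains both, then the three mergers give the
three flowers of this graph. As there is no limit conflict, $g=1$.

Otherwise almost every successful run visits $Z$ finitely often. From
$y_i$, let $r_i$ be the probability of returning to $Z$, and $b_i$ the
probability of succeeding without returning. The last visit to $Z$ can be
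at $y_i$ only if $r_i<1$. Given that it is, success has probability
$b_i/(1-r_i)=g_i\leq g$. This completes the first stage.

\emph{Second stage.} Fix a vertex $v$. As there is no transient conflict,
the non-trivial residuals at $\ell(v)$ can be listed as $K_1,\dots,K_m$
with $K_i\prec K_j$ for $i<j$. Let $\sigma_i\in\Delta(v)$ be the projected
row of the state carrying $v$ and $K_i$, or any row if there is no such
state. Call a vertex $w$ \emph{lost}, \emph{won} or \emph{open} for $i$ if
$\ell(w)^{-1}K_i$ is $\emptyset$, $\Sigma^\omega$ or neither, respectively.
If $w$ is not lost for $i$, then it is won for all $j>i$. Let the
\emph{rank} of $w$ be twice the number of indices for which it is lost,
plus the number for which it is open. Then $w$ is won, open or lost for $i$
according as its rank is less than, equal to or greater than $2i-1$.

Define $\delta\in\Delta(v)$ as follows. Start from the lower endpoints, and
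raise entries to their upper endpoints in order of rank until the total is
$1$. Say this stops at rank $r$. If $r=2i-1$, redistribute the mass within
rank $r$ so that $\delta\geq\sigma_i$ on all these vertices, or
$\delta\leq\sigma_i$ on all of them. This is possible because any feasible
total can be reached from $\sigma_i$ by only raising or only lowering
entries. Now for every $i$, at least one of the following holds:
\begin{itemize}
\item $\delta(w)\geq\sigma_i(w)$ for all $w$ not lost for $i$;
\item $\delta(w)\leq\sigma_i(w)$ for all $w$ not won for $i$.
\end{itemize}

Let $M$ use these rows. Run $M$ and the cover from the same initial vertex.
While they agree and the current residual is some $K_i$, couple $\delta$
and $\sigma_i$ maximally. If the runs separate, then the cover moves to
some $w$ with $\sigma_i(w)>\delta(w)$, and $M$ moves to some $w'$ with
$\delta(w')>\sigma_i(w')$. So $w$ is lost or $w'$ is won. If the runs never
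separate, or the residual becomes trivial first, their outcomes are the
same. Hence the run of $M$ satisfies $L$ whenever that of the cover does,
and $\prob^M(L)\geq\val^*(\imc)$. The complexity bound follows from
Proposition~\ref{prop: standard}.
\end{proof}

\section{Hardness for $\np$}

Next we turn an arbitrary conflict into a reduction. In both constructions,
an unspecified edge of a fresh path or lasso has probability $1$.

\begin{theorem}\label{thm: transient}
If $L$ has a transient conflict, then $\IMC(L)$ is $\np$-hard, and
$\val(\imc)<\val^*(\imc)$ for some $\imc$.
\end{theorem}
\begin{proof}
Let the conflict be $K_i=(u_ic)^{-1}L$ for $i=1,2$. A \emph{branch} is a
fixed Markov chain with a single initial vertex. Its \emph{score} is the
pair of probabilities that it spells a word of $K_1$ and of $K_2$. We first
find two branches whose scores differ by $(s,-s)$ for some $s>0$. Recall
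that a non-empty $\omega$-regular language contains an ultimately periodic
word, which a lasso can spell.

If neither residual contains the other, there are lassos with scores
$(1,0)$ and $(0,1)$. Otherwise, say $K_1\subsetneq K_2$, so some lasso has
score $(0,1)$. Since $K_1\not\prec K_2$, there are a letter $d$ and
ultimately periodic words $d\xi\in K_1$ and $d\xi'\notin K_2$. The branch
which spells $d$ and then chooses uniformly between $\xi$ and $\xi'$ has
score $(1/2,1/2)$. This gives the two branches. Exchanging the indices and
the branches if necessary, assume that $u_1$ is non-empty.

We reduce from vertex cover. Take a graph with $n$ nodes and $m\geq1$
edges. For each node $j$, create a vertex $j$ labelled $c$, with intervals
$[0,1]$ to the two branches. Let $x_j$ be the probability of the first.
Create also a path which spells $u_2$ and then enters $j$. For each edge
$\{j,k\}$, create a path which spells $u_1$ and whose last vertex has
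intervals $[0,1]$ to $j$ and $k$. Let $y_{jk}$ be the probability of $j$.
Start uniformly at the beginning of one of these $n+m$ paths, which is $j$
itself for a node path if $u_2$ is empty.

For an explicit rational $C$, the probability of $L$ is $C$ plus $s/(n+m)$
times
\[
\sum_{\{j,k\}}\bigl(y_{jk}x_j+(1-y_{jk})x_k\bigr)-\sum_j x_j .
\]
This is affine in each variable, so it is maximised at a Boolean point. Its
maximum is therefore the largest value, over sets $U$ of nodes, of the
number of edges meeting $U$ minus $|U|$. Adding an endpoint of an uncovered
edge never decreases this quantity. So the maximum is $m-k^*$, where
$k^*\geq1$ is the size of a minimum vertex cover. This proves hardness. A
scheduler can choose the branch according to the path taken, and so obtains
$m$ in place of $m-k^*$.
\end{proof}

\begin{theorem}\label{thm: limit}
If $L$ has a limit conflict, then from a 3-CNF formula one can build in
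polynomial time an IMC $\imc$ with $\val^*(\imc)=1$, such that
$\val(\imc)=1$ if the formula is satisfiable and $\val(\imc)=0$ otherwise.
\end{theorem}
\begin{proof}
Let $H$ be a finite limit conflict for $(c,K)$. Let $W_{ij}$ be the set of
labels on its edges from $i$ to $j$, let $\Gamma=W_1\cup W_2$, and work in
$T=h(\Gamma^+)$. Let $z_H$ label a closed walk at vertex $1$ with image
$e_H$, as in Lemma~\ref{lem: bottom}. Among the accepting idempotents
$e\leq e_H$, choose a minimal one, and write $e=h(z)$ with $z\in\Gamma^+$.
Call $w\in\Gamma^*$ \emph{good} if $h(zwz)\equiv e$. We use the following
observation.

\begin{quote}
($*$) Let $G$ be a loop graph with a vertex $o$, and let
$R\subseteq\Gamma^*$. Suppose that the images of the first-return walks to
$o$ are exactly the $h(zwz)$ with $w\in R$. Then $G$ is accepting if and
only if every word of $R$ is good.
\end{quote}
Indeed, take $e_G$ at $o$. If all words of $R$ are good, then $e_G$ is an
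idempotent of the group in (S3), so $e_G=e$. If not, then $e_G$ is strictly
below $e$, so it is not accepting, by minimality.

We describe $\imc$ as a graph whose edges are labelled by loops. To obtain
an IMC, label the vertices by $c$ and expand each edge into a path spelling
its word. The first transition of the path carries the probability or
interval of the edge. The run begins with a path which ends at a
\emph{hub} $o$ and has current residual $K$ there. A vertex is
\emph{random} if it chooses its edges uniformly, and \emph{free} if they
all have interval $[0,1]$. A free vertex \emph{picks} the edges to which a
refinement gives positive probability. By Lemma~\ref{lem: bottom},
$\prob^M(L)$ is the probability of reaching an accepting BSCC of this
graph.

For $\alpha\in\Gamma^*$, let
\[
\Fol(\alpha)=\{\beta\in\Gamma^*:\alpha\beta\mbox{ is good}\}.
\]
This depends only on $h(\alpha)$, so there are finitely many such sets. We
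distinguish two cases.

\emph{Case 1: two of these sets are incomparable.} Then there are words
such that $\alpha_i\beta_j$ is good exactly when $i=j$, for
$i,j\in\{1,2\}$. The hub is random, with an edge labelled $z$ to a vertex
for each clause and to a vertex for each variable. All other vertices are
free. A clause has edges labelled $z\alpha_1$ to its literals. A variable
has edges labelled $z\alpha_2$ to its two literals. A literal has two edges
to the hub, labelled $\beta_1z$ and $\beta_2z$.

Given a satisfying assignment, let true literals pick $\beta_1z$ and false
ones $\beta_2z$. Let each clause pick a true literal and each variable its
false literal. By ($*$), the probability of $L$ is $1$.

Conversely, every refinement has a single BSCC, and it contains the hub.
Suppose it is accepting. By ($*$), a literal picked by a clause does not
pick $\beta_2z$, and one picked by a variable does not pick $\beta_1z$. So
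no literal is picked by both. Each variable picks one of its literals, so
the clauses do not pick a complementary pair. Hence the formula is
satisfiable.

For any formula, a scheduler can follow $\alpha_i$ by $\beta_i$. Applying
($*$) with each literal split into two copies gives $\val^*(\imc)=1$.

\emph{Case 2: the sets are totally ordered by inclusion.} Write
$e=h(xz_Hy)$ with $x,y\in\Gamma^*$. Let $A_i$ be the set of words $xz_Hw$,
where $w$ labels a possibly empty walk of $H$ from $1$ to $i$. Put
\[
F_i=\bigcap_{\alpha\in A_i}\Fol(\alpha).
\]
For such a $w$ we have $h(z_Hw)\equiv e_H$. By (S2) there is
$w'\in\Gamma^*$ with $h(z_Hww')=e_H$, and then $w'y\in\Fol(xz_Hw)$. So
$F_i$ is the least member of a finite chain of non-empty sets. In
particular, $F_1$ and $F_2$ are non-empty and comparable. Since
$A_iW_{ij}\subseteq A_j$, we also have $W_{ij}F_j\subseteq F_i$.

The rest of the argument is symmetric in $1$ and $2$, so assume
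$F_1\subseteq F_2$. Then
\[
W_1F_1\subseteq F_1,\qquad W_2F_1\subseteq F_2 .
\]
Suppose $W_2F_1\subseteq F_1$. Then $\Gamma^*F_1\subseteq F_1$, so every
word of $\Gamma^+$ is a factor of a good word, and $e$ is below every
element of $T$. This makes the flower on $\Gamma$ accepting, contrary to
the definition of a limit conflict. Hence there is
$\beta\in F_2\setminus F_1$. Choose $\alpha\in A_1$ such that $\alpha\beta$
is not good, and choose $\gamma\in W_{12}$. Then $\gamma\beta\in F_1$, so
\begin{equation}\label{eq: good}
\mbox{every word of }\alpha W_1^*\gamma\beta\mbox{ is good.}
\end{equation}

The hub is random, with an edge labelled $z$ to each clause. A clause is
free, with edges labelled $z\alpha$ to its literals. A literal $l$ is free
and has two edges. It may \emph{exit} to the hub with label $\beta z$, or
\emph{stay} by moving to a vertex $t_l$ with label $\gamma$. The vertex
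$t_l$ is random. It has a self-loop for each word of $W_1$, and an edge
labelled $\gamma$ to the complementary literal $\overline{l}$.

Given a satisfying assignment, let true literals stay and false ones exit,
and let each clause pick a true literal. The part reachable from the hub is
strongly connected. It is accepting by ($*$) and~\eqref{eq: good}. For any
formula, a scheduler achieves the same by letting a literal stay when
entered from a clause, and exit otherwise. So $\val^*(\imc)=1$.

Conversely, suppose a refinement has an accepting BSCC. A BSCC without the
hub uses only labels from $W_1$ and contains some $t_l$. Its walks then
have the same images as those of the flower on $W_1$, so it is rejecting.
Thus our BSCC contains the hub and all the clauses. By ($*$), a literal
picked by a clause never exits, because $\alpha\beta$ is not good. If the
clauses picked both $l$ and $\overline{l}$, then the hub would be
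unreachable from $\{l,t_l,\overline{l},t_{\overline{l}}\}$, which is
impossible in this BSCC. So the picked literals are consistent and the
formula is satisfiable.
\end{proof}

\section{Uniform case}

We now show that uniformity rules out the need for irrational
probabilities. The theorem applies, for example, to every
prefix-independent language, since such a language has a single residual.

\begin{theorem}\label{thm: uniform}
If $L$ is uniform, then $\val(\imc)$ is attained by a rational refinement
of polynomial bit size. Hence $\IMC(L)$ is in $\np$.
\end{theorem}
\begin{proof}
Fix a refinement and a vertex $v$, with row $x$. We replace $x$ by an
average of at most $|V|$ extreme points of $\Delta(v)$, without decreasing
the probability of $L$. Doing so for each vertex in turn proves the
theorem, since there are finitely many such averages and each has
polynomial bit size.

Let $Q$ be the set of non-trivial residuals at $\ell(v)$. If $Q$ is empty,
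then $x$ is irrelevant, so assume it is not. Let $f_K(x)$ be the
probability that the word spelt after $v$ lies in $K$. Splitting runs at
their first visit to $v$ gives
\[
\prob^M(L)=A+\sum_{K\in Q}p_Kf_K(x),
\]
where $A$ and the $p_K\geq0$ do not depend on $x$.

Consider an excursion which moves from $v$ to $w$ and continues until it is
next at $v$, if ever. Its law does not depend on $x$. By uniformity, a
returning excursion fixes all of $Q$ or settles all of $Q$. Let $r_w$ be
the probability that it returns and fixes $Q$. Let $b_w(K)$ be the
probability that it either spells a word of $K$ without returning, or
returns having changed $K$ to $\Sigma^\omega$. Then
$0\leq b_w(K)\leq1-r_w$, and
\[
f_K(x)=b(K)\cdot x+(r\cdot x)f_K(x).
\]
Put $b=\sum_Kp_Kb(K)$. For every row $x'$ with $r\cdot x'<1$, the
probability of $L$ is therefore
\[
A+\frac{b\cdot x'}{1-r\cdot x'} .
\]
Also, $b\cdot x'=0$ whenever $r\cdot x'=1$.

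Write $x$ as a convex combination, with positive coefficients, of extreme
points of $\Delta(v)$. If $r\cdot x<1$, then the fraction at $x$ is a
weighted average of its values at those of these points which have
$r\cdot x'<1$. So one of them is at least as good as $x$.

If $r\cdot x=1$, then almost every excursion returns and is a loop for
every $K\in Q$. By Lemma~\ref{lem: bottom}, $f_K$ is then the same for all
rows with the support of $x$. For each vertex in this support, select one
of the extreme points which gives it positive probability, and take their
average.
\end{proof}

\section{Hardness for the existential\\ theory of the reals}

This section proves the last part of the classification.

\begin{theorem}\label{thm: er}
If an $\omega$-regular language $L$ is not uniform at some idle word, then
$\IMC(L)$ is $\er$-complete. Hardness holds even if the structure is
$\epsilon$-known and every vertex with uncertain transitions has two
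successors.
\end{theorem}

The proof has three steps. We first extract from $L$ a linear functional
which behaves like a derivative. We then show that IMCs can compute this
functional on sums over paths with signed weights. Finally, we use such
sums to prescribe the Taylor expansion of an optimum.

Fix an idle word $\nu$, with last letter $c$, and let $Q$ be the set of
non-trivial residuals at $\nu$. Fix a word $\zeta$ which ends in $\nu$ and
neither fixes all of $Q$ nor settles all of $Q$. Necessarily $N:=|Q|\geq2$.
For $\xi\in\Sigma^\omega$, let $\chi(\xi)\in\{0,1\}^Q$ indicate the members
of $Q$ which contain $\xi$. Choose ultimately periodic words
$\xi_1,\dots,\xi_m$ which realise all values of $\chi$. Let
$\mathcal{D}\subseteq\re^Q$ be spanned by the differences
$\chi(\xi)-\chi(\xi')$.

Let $B$ be the $Q\times Q$ matrix whose $(K,K')$ entry is $1$ if
$\zeta^{-1}K=K'$, and $0$ otherwise. Then
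\begin{equation}\label{eq: shift}
\chi(\nu\xi)=\chi(\xi),\qquad
\chi(\zeta^k\xi)=B^k\chi(\xi)+b_k,
\end{equation}
where $b_k$ indicates the $K$ with $(\zeta^k)^{-1}K=\Sigma^\omega$. In
particular $B\mathcal{D}\subseteq\mathcal{D}$. Let $\mathcal{A}=\rat[B]$, a
commutative algebra spanned by $B^0,\dots,B^{N-1}$. We identify scalars
with multiples of the identity.

\begin{lemma}\label{lem: functional}
There are a rational row vector $\mu$ with positive entries and a rational
$d\in\mathcal{D}$ such that $\mu d=0$ and $\mu Bd=1$.
\end{lemma}
\begin{proof}
Suppose $B$ acted on $\mathcal{D}$ as a scalar $\theta$. Then for all
$K\in Q$, $\xi\in K$ and $\xi'\notin K$ we would have
$\chi(\zeta\xi)_K-\chi(\zeta\xi')_K=\theta$. If $\theta=1$, then $\zeta$
fixes all of $Q$. If $\theta=0$, then it settles all of $Q$. If
$\theta=-1$, then $\zeta^{-1}K$ is the complement of $K$, which is absurd
since $\zeta\zeta^\omega=\zeta^\omega$. So $B$ is not scalar on
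$\mathcal{D}$, and the non-eigenvectors form a dense open subset of
$\mathcal{D}$.

Take $K_1,K_2\in Q$ and words $\xi\in K_2\setminus K_1$, $\xi'\in K_1$ and
$\xi''\notin K_2$. The vector $\chi(\xi')+\chi(\xi'')-2\chi(\xi)$ lies in
$\mathcal{D}$. It is positive at $K_1$ and negative at $K_2$. Perturb it to
a rational $d\in\mathcal{D}$ which still has both signs and is not an
eigenvector. The positive vectors orthogonal to $d$ form a non-empty open
subset of $d^\perp$. As $Bd$ is not a multiple of $d$, some rational $\mu$
among them has $\mu Bd\neq0$. Rescale $d$.
\end{proof}

For $A\in\mathcal{A}$, define $\lambda(A)=\mu Ad$. Thus $\lambda(1)=0$ and
$\lambda(B)=1$.

A \emph{network} on $n$ nodes consists of entry weights
$z\in\mathcal{A}^n$, edge weights $G\in\mathcal{A}^{n\times n}$ and exit
weights $w\in\mathcal{A}^n$, such that each $\mu z_i$ has positive entries.
Node $i$ has a real variable $x_i$, and $X$ is the diagonal matrix of these
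variables. Near the origin, the network computes the function
\begin{align*}
F(x)&=\lambda\bigl(z^T(I-XG)^{-1}Xw\bigr)\\
&=\sum_{k\geq1}\ \sum_{i_1,\dots,i_k}
\lambda\bigl(z_{i_1}x_{i_1}G_{i_1i_2}x_{i_2}\cdots x_{i_k}w_{i_k}\bigr).
\end{align*}

\begin{lemma}\label{lem: realise}
Given a network and a rational $\rho>0$, one can compute in polynomial time
an IMC and rationals $\tau$, $\kappa>0$ and $\rho'\in(0,\rho]$ with the
following property. The refinements correspond to the points
$x\in[-\rho',\rho']^n$, and satisfy $L$ with probability $\tau+\kappa F(x)$.
The IMC obeys the restrictions of Theorem~\ref{thm: er}.
\end{lemma}
\begin{proof}
For a rational $\eta>0$, let $P$ be the $n\times n$ matrix over
$\mathcal{A}$ with every entry equal to $\eta\sum_{k<N}B^k$. Choose $\eta$
so small that $nN\eta\leq1/2$ and the row vector
\[
\iota=\kappa\,\bigl(\mu z_1,\dots,\mu z_n\bigr)(I-P)
\]
is positive. Here $\kappa>0$ makes its entries sum to $1$. Put
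$\eta'=(1-nN\eta)/m$ and $D=G(I-P)$. Write $D_{ij}=\sum_{k<N}D_{ijk}B^k$
with rational $D_{ijk}$. We shall choose rationals $r_{il}$ satisfying
\begin{equation}\label{eq: zerosum}
\sum_{j,k}D_{ijk}+\sum_lr_{il}=0,
\end{equation}
and then a small rational $\rho_0>0$.

The IMC has vertices $i$, $i^+$ and $i^-$ for each node $i$, all labelled
$c$. Its transitions are as follows.
\begin{itemize}
\item From $i$, with probability $(1\pm x_i/\rho_0)/2$, follow a fresh path
which spells $\nu$ and ends at $i^\pm$.
\item From $i^\pm$, with probability $\eta\pm\rho_0D_{ijk}$, follow a fresh
path which spells $\nu\zeta^k$ and ends at $j$.
\item From $i^\pm$, with probability $\eta'\pm\rho_0r_{il}$, enter a lasso
which spells $\xi_l$.
\end{itemize}
Only the transitions in the first item are uncertain. With probability
$\iota_{j,K}$, the run begins on a path which ends at $j$ and has current
residual $K$ there.

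Let $V_i\in\re^Q$ be the expectation of $\chi$ on the word spelt after
vertex $i$. By~\eqref{eq: shift},
\begin{align*}
V_i={}&\sum_{j,k}(\eta+x_iD_{ijk})(B^kV_j+b_k)\\
&+\sum_l(\eta'+x_ir_{il})\chi(\xi_l).
\end{align*}
Let $V^0$ be the solution at $x=0$. It is unique and rational, and does not
depend on $r_{il}$ or $\rho_0$. Put $U=V-V^0$. Subtracting the equations
for $V^0$ gives
\[
(I-P)U=X(DU+s),
\]
where
\[
s_i=\sum_{j,k}D_{ijk}(B^kV^0_j+b_k)+\sum_lr_{il}\chi(\xi_l).
\]

Each $B^kV^0_j+b_k$ is the expectation of $\chi$ on a random word, so it is
an affine combination of the $\chi(\xi_l)$. The vector $w_id$ lies in
$\mathcal{D}$, so it is a combination of the $\chi(\xi_l)$ with
coefficients summing to zero. Hence Gaussian elimination yields rationals
$r_{il}$ which satisfy~\eqref{eq: zerosum} and $s_i=w_id$. Now choose
$\rho_0$ so small that the probabilities leaving each $i^\pm$ are positive
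and $\rho_0\|G\|_\infty<1$. Let $\rho'=\min(\rho,\rho_0/2)$, and choose the
intervals so that $x_i$ ranges over $[-\rho',\rho']$.

The vector $Y=(I-P)U$ satisfies $Y=X(GY+wd)$, so $Y=(I-XG)^{-1}Xwd$. The
probability of $L$ is
\[
\iota V=\iota V^0+\kappa\sum_j\mu z_jY_j=\iota V^0+\kappa F(x).
\]
Take $\tau=\iota V^0$. All the numbers chosen have polynomial bit size.
\end{proof}

We next define the pieces from which our networks are built. A
\emph{gadget} has weights $z,G,w$ which are rational functions of an
indeterminate $t$, with rational coefficients and no pole at $0$. Its nodes
are twelve \emph{ports}, with variables $u$, and possibly some
\emph{internal} nodes, with variables $y$. Each port has entry weight $1$,
a self-loop of weight $t$, and no other incoming edge. Put
\[
f(t,x)=z^T(I-XG)^{-1}Xw,\qquad x=(u,y).
\]
For small rational $\varepsilon>0$, substitute $t=\varepsilon B$ and divide
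the exit weights by $\varepsilon$. The result computes
\[
F_\varepsilon(x)=\varepsilon^{-1}\lambda\bigl(f(\varepsilon B,x)\bigr).
\]
Since $\lambda(1)=0$ and $\lambda(B)=1$, each Taylor coefficient of
$F_\varepsilon$ tends, as $\varepsilon\rightarrow0$, to that of
\[
F_0(x):=\frac{\partial f}{\partial t}(0,x).
\]

Call a gadget \emph{regular} if, at every node, $z_i(0)>0$ and $z_iw_i$
does not depend on $t$, and if the Hessian of $F_0$ in $y$ is negative
definite at the origin. For small $\varepsilon>0$, a regular gadget gives a
network. For small $\varepsilon\geq0$, the function $F_\varepsilon$ has no
constant or linear terms, and is strictly concave in $y$ near the origin.
By the implicit function theorem, it has there a unique maximiser $y^*(u)$,
which is analytic with $y^*(0)=0$. Let
\[
\phi_\varepsilon(u)=F_\varepsilon(u,y^*(u)).
\]

The \emph{jet} $J_\varepsilon$ of the gadget is the Taylor polynomial of
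$\phi_\varepsilon$ of degree $12$. It lies in the space $\mathcal{P}$ of
polynomials in the ports whose terms have degrees between $2$ and $12$. Its
coefficients are polynomials over $\rat$ in the Taylor coefficients of
$F_\varepsilon$ and the entries of the inverse Hessian. So they are
rational for rational $\varepsilon$, and $J_\varepsilon\rightarrow J_0$ as
$\varepsilon\rightarrow0$.

\begin{lemma}\label{lem: jets}
There are a finite set of regular gadgets and a rational $\varepsilon>0$
such that every rational polynomial in $\mathcal{P}$ is a non-negative
rational combination of their jets $J_\varepsilon$.
\end{lemma}
\begin{proof}
We use three kinds of gadget. Weights not mentioned are zero.

(a) There are no internal nodes, and port $i$ has exit weight $\pm1$. Then
$f=\pm u_i/(1-tu_i)$, so $J_0=\pm u_i^2$.

(b) There is one internal node, with entry and exit weights $1$ and a
self-loop of weight $-t$. It has an edge of weight $2t$ from port $i$ and
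one of weight $\pm2t$ from port $j\neq i$. Then
$F_0=-y^2+2(u_i\pm u_j)y$, so $J_0=(u_i\pm u_j)^2$.

(c) Take a monomial $u_{i_1}\cdots u_{i_k}$ with $3\leq k\leq12$, and a
rational $\theta$. There are $k$ internal nodes, arranged in a path.
Neighbours are joined in both directions by edges of weight $1$, and each
node has a self-loop of weight $-t$. Let $a_1=2$, and $a_j=1$ for $j>1$.
Port $i_j$ has an edge of weight $2a_jt$ to node $j$. For $j<k$, node $j$
has entry weight $a_j$ and exit weight $1$. Node $k$ has entry weight
$1-\theta t$ and exit weight $(1-\theta t)^{-1}$.

To compute $F_0$ in (c), let $E$ be the adjacency matrix of the path and
$Y=\mathrm{diag}(y)$. The matrix
\[
R=(I-YE)^{-1}Y=Y+YEY+\cdots
\]
is symmetric. Write $\mathbf{e}_j$ for the unit vectors and $\mathbf{1}$
for their sum, so that $a=\mathbf{1}+\mathbf{e}_1$. Differentiating at
$t=0$,
\begin{align*}
F_0={}&\theta\,a^TR\,\mathbf{e}_k-\theta\,\mathbf{e}_k^TR\,\mathbf{1}\\
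&-a^TR^2\mathbf{1}+2\sum_ja_ju_{i_j}(R\mathbf{1})_j .
\end{align*}
By symmetry, the first line equals $\theta R_{1k}$, and
\[
R_{1k}=y_1\cdots y_k+O(\|y\|^{k+1}).
\]
The second line does not depend on $\theta$. Its quadratic part is
$\sum_ja_j(2u_{i_j}y_j-y_j^2)$. Hence the gadget is regular, and
$y^*_j=u_{i_j}+O(\|u\|^2)$ for every $\theta$.

Write $\phi^\theta$ for the function $\phi_0$ of this gadget. The
difference $\phi^\theta-\phi^0$ lies between the values of $\theta R_{1k}$
at the two maximisers. Therefore
\begin{equation}\label{eq: monomial}
\phi^\theta(u)=\phi^0(u)+\theta\,u_{i_1}\cdots u_{i_k}+O(\|u\|^{k+1}).
\end{equation}

We claim that the jets $J_0$ of these gadgets generate $\mathcal{P}$ as a
convex cone. If not, some non-zero linear functional $\Lambda$ is
non-negative on all of them. Take a monomial of largest degree $k$ on which
$\Lambda$ is non-zero. If $k\geq3$, then by~\eqref{eq: monomial} the value
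of $\Lambda$ on the jet of $\phi^\theta$ is a non-constant affine function
of $\theta$, so it is negative somewhere. If $k=2$, then (a) gives
$\Lambda(u_i^2)=0$, and then (b) gives $\Lambda(u_iu_j)=0$. Both cases are
contradictory.

So finitely many of the jets $J_0$ have the origin in the interior of their
convex hull. This persists for the jets $J_\varepsilon$ when $\varepsilon$
is a small positive rational. These jets are rational, so the combinations
can be chosen rational too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: er}]
Membership was noted in the preliminaries. For hardness, fix the gadgets
and the $\varepsilon$ of Lemma~\ref{lem: jets}, and drop the subscript
$\varepsilon$. All norms are maximum norms. There are rationals $r,C>0$,
depending only on $L$, such that each gadget satisfies
\[
F(u,y)\leq\phi(u),\qquad|\phi(u)-J(u)|\leq C\|u\|^{13}
\]
whenever $\|u\|,\|y\|\leq r$.

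Let $g$ be an instance of Theorem~\ref{thm: ss}. Adding unused variables,
assume it has $n\geq12$ variables. The form
\[
p(u_0,\dots,u_n)=u_0^{10}\,g(u_1/u_0,\dots,u_n/u_0)
\]
has degree $10$ and vanishes when $u_0=0$. So it is positive somewhere if
and only if $g$ is. Put
\[
q(u)=p(u)-\sum_iu_i^{12}.
\]

Each term of $q$ involves at most twelve variables. Applying
Lemma~\ref{lem: jets} term by term, we obtain in polynomial time an
expression
\[
q=\sum_\gamma\kappa_\gamma J_\gamma,\qquad\kappa_\gamma>0.
\]
Here $\gamma$ ranges over copies of the gadgets, each with twelve of
$u_0,\dots,u_n$ as its ports.

Form a single network from these copies. They share the ports and have
disjoint internal nodes. Each port keeps one self-loop and entry weight
$1$. The exit weights of $\gamma$ are multiplied by $\kappa_\gamma$, and
exit weights at a shared port are added. No edge enters a port from another
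node, so no path passes from one copy to another. The network therefore
computes
\[
F(u,y)=\sum_\gamma\kappa_\gamma F_\gamma(u,y_\gamma).
\]
Apply Lemma~\ref{lem: realise} with
\[
\rho=\min\Bigl(r,\ 1\big/\bigl(C\textstyle\sum_\gamma\kappa_\gamma\bigr)\Bigr).
\]

If $p$ is nowhere positive, then throughout $\|u\|,\|y\|\leq\rho'$ we have
\[
F(u,y)\leq p(u)-\|u\|^{12}+C\sum_\gamma\kappa_\gamma\|u\|^{13}\leq0 .
\]
So no refinement exceeds $\tau$.

If $p(u)>0$, give the ports the values $su$ for small $s>0$, and give each
$y_\gamma$ its maximising value. This point tends to the origin as
$s\rightarrow0$, and the value of $F$ there is
$s^{10}p(u)+O(s^{12})$. So for small $s$ it defines a refinement which
satisfies $L$ with probability greater than $\tau$.
\end{proof}

The theorem also shows that very few equality constraints per edge suffice
to make AIMC reachability $\er$-hard.

\begin{corollary}
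It is $\er$-hard to decide whether an AIMC has a refinement which reaches a
target with probability strictly above a threshold. This holds even if the
structure is $\epsilon$-known and each uncertain edge is tied to only one
other edge.
\end{corollary}
\begin{proof}
Apply the reduction to $\lF(a\wedge\lF b)$, with $\nu$ the letter
$\emptyset$. This property has a deterministic automaton with two states
besides an accepting sink. The product has two copies of each uncertain
edge, which we tie together. Replace the initial distribution by a fresh
initial vertex.
\end{proof}

\begin{remark}\label{rem: limits}
Theorems~\ref{thm: dichotomy}, \ref{thm: uniform} and~\ref{thm: er} hold
for all $\omega$-regular languages. They leave undetermined the exact
complexity of those languages which have a conflict and are not uniform,
yet are uniform at every idle word. For these we prove only $\np$-hardness
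and membership in $\er$. The criterion of Theorem~\ref{thm: trichotomy}
does not extend to them unless $\np=\er$. For example, $\lX\lX a$ is not
uniform, but its probability is a quadratic polynomial in the transition
probabilities, so the problem is in $\np$ by~\cite{Vavasis90}.

The strictness of the threshold is used only in Theorem~\ref{thm: er}. In
the conflict-free and uniform cases the optimum is attained, and the same
bounds hold for the question whether some refinement has probability at
least $\tau$. We do not prove $\er$-hardness of that question.
\end{remark}

\end{document}
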